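\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\newcommand{\Ct}{\CC_{\tau\text{-CM}}}
\newcommand{\Cs}{\CC_{s\text{-CM}}}
\newcommand{\sm}{\preceq_{\rm sm}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\cc}{\mathbf c}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\zero}{\mathbf 0}
\newcommand{\eins}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
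\title{\Large\bf Minimal Copulas and the Minimizers of Kendall's Tau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ahn and Fuchs proved that a copula which is minimal in the concordance order minimizes multivariate Kendall's tau. We strengthen this theorem and prove converses. In dimension three, the case they left undecided, the two properties are equivalent. In every dimension, the minimizers of Kendall's tau form exactly the uniform closure of the minimal copulas. We further show that every minimal copula, and even every copula that is minimal in the supermodular order, is concentrated on a Borel set whose comparable points differ in at most one coordinate. For dimensions $d\ge4$ this condition is strictly stronger than minimizing Kendall's tau. It characterizes supermodular minimality for $d=4$, and for arbitrary $d$ up to conditioning on events of probability arbitrarily close to one. It characterizes minimality in the concordance order among the $K$-countermonotonic copulas with $|K|\ge d-3$, but it is not sufficient for that property among all copulas when $d$ is large.
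\end{abstract}

\section{Introduction}

For two continuous random variables, the meaning of extreme negative dependence is settled. The following properties of their copula $C$ are equivalent; see, e.g., \cite{DS,FMS}:
\begin{itemize}
\item[--] no other copula lies below $C$ in the concordance order,
\item[--] $C$ minimizes Kendall's tau,
\item[--] $C$ is concentrated on a set that contains no two points which are strictly ordered in both coordinates.
\end{itemize}
Only the lower Fr\'echet--Hoeffding bound $W$ has these properties. In dimension $d\ge3$ each of them can be generalized, and each then describes a large class of copulas. This paper is about the relation between these classes. For a survey of extreme dependence we refer to \cite{PW}, and for recent work on Bernoulli margins and the copulas built from them to \cite{CMMS,MS}.

The first property leads to the \emph{minimal copulas}. Lee, Cheung and Ahn \cite{LCA} showed that the $K$-countermonotonic copulas with $|K|\ge d-1$ are minimal. The copulas with the second property were characterized by Fuchs, McCord and Schmidt \cite{FMS} and are called \emph{Kendall-countermonotonic}. The closest earlier result is the main theorem of Ahn and Fuchs \cite[Theorem 3.9]{AF}: every minimal copula is Kendall-countermonotonic. They showed that the converse fails for $d\ge4$ and left the case $d=3$ undecided. We are not aware of a later improvement.

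Our main result (Theorem \ref{main}) goes further in three ways. First, the converse holds for $d=3$, so that the trivariate minimal copulas are completely characterized. Second, in every dimension the Kendall-countermonotonic copulas form the uniform closure of the minimal ones. Hence no closed condition can improve on that of Ahn and Fuchs. Third, there is a necessary condition which is strictly stronger for all $d\ge4$. It generalizes the third property above, and we call it \emph{strong Kendall-countermonotonicity}. It already follows from the weaker hypothesis of minimality in the supermodular order.

We then ask whether the new condition is sufficient. For the supermodular order it is sufficient when $d=4$, and in every dimension after an event of arbitrarily small probability is discarded (Theorem \ref{converse}). For the concordance order it is sufficient among the $K$-countermonotonic copulas with $|K|\ge d-3$ (Theorem \ref{KCM}), which extends the result of \cite{LCA}. In large dimensions, however, the two orders have different minimal elements (Theorem \ref{large}). Section \ref{functionals} draws consequences for order preserving functionals, and the longer proofs are collected in the appendix.

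\section{Preliminaries}

This section sets up the notation and the two orders. Let $\I:=[0,1]$ and $d\ge2$. Inequalities between vectors, as well as $\wedge$ and $\vee$, are understood coordinatewise; in particular, $\x<\y$ means $x_k<y_k$ for all $k$.

\subsection*{Copulas}

Let $\PP_n$ be the set of Borel probability measures on $\I^n$. A \emph{copula} $C$ is the distribution function of a measure $Q^C\in\PP_d$ with uniform univariate margins. The set $\CC$ of all copulas is compact in the topology of uniform convergence, which corresponds to weak convergence of the measures $Q^C$; see \cite{DS}.

\subsection*{Concordance Order and Supermodular Order}

A \emph{lower orthant} is a product of intervals of the form $[0,t]$ or $[0,t)$, and an \emph{upper orthant} is a product of intervals of the form $[t,1]$ or $(t,1]$. For $\mu,\nu\in\PP_n$ we write
\begin{itemize}
\item[--] $\nu\preceq\mu$ (\emph{concordance order}) if $\nu[O]\le\mu[O]$ for all lower and upper orthants $O$,
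\item[--] $\nu\sm\mu$ (\emph{supermodular order}) if $\int f\,d\nu\le\int f\,d\mu$ for every bounded Borel function $f$ that is supermodular, i.e.\ satisfies $f(\x)+f(\y)\le f(\x\wedge\y)+f(\x\vee\y)$.
\end{itemize}
A function on $\I^n$ is supermodular if and only if it is supermodular in each pair of variables when the others are fixed \cite{Topkis}. Indicators of orthants are supermodular, so $\nu\sm\mu$ implies $\nu\preceq\mu$. The reverse implication fails for $n\ge3$ \cite{Joe,MuS}. Both relations force equal univariate margins.

We call $\mu$ \emph{minimal} if $\nu\preceq\mu$ implies $\nu=\mu$, and \emph{sm-minimal} if $\nu\sm\mu$ implies $\nu=\mu$. Copulas are compared through their measures. The sets of minimal and of sm-minimal copulas are denoted by $m(\CC,\preceq)$ and $m(\CC,\sm)$.

For $n=3$ we use a familiar inclusion--exclusion identity. Let $L=L_1\times L_2\times L_3$ be a lower orthant and put $L^*:=\prod_k(\I\setminus L_k)$. If $\nu\preceq\mu$, then the univariate margins cancel and
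\begin{equation}\label{three}
(\mu-\nu)[L]+(\mu-\nu)[L^*]=\sum_{i<j}(\mu-\nu)[x_i\in L_i,\ x_j\in L_j].
\end{equation}
All five terms of this identity are nonnegative.

\begin{lemma}\label{basic}
Consider $\mu,\nu\in\PP_n$ with $\nu\preceq\mu$.
\begin{enumerate}
\item[\rm(1)] For every $\z\in\supp\nu$ there exist $\x,\y\in\supp\mu$ with $\x\le\z\le\y$.
\item[\rm(2)] If $\mu$ and $\nu$ have the same bivariate margins, and if $n=3$ or $\nu\sm\mu$, then $\nu=\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\z\in\supp\nu$ and $\varepsilon>0$ we have $\mu[\x\le\z+\varepsilon\eins]\ge\nu[\x\le\z+\varepsilon\eins]>0$. Compactness of $\supp\mu$ yields $\x$, and $\y$ is obtained symmetrically. This proves (1).

For $n=3$, assertion (2) follows from \eqref{three}. Assume now $\nu\sm\mu$, fix $\z$ and put $N(\x):=|\{k:x_k\le z_k\}|$. The sequence $\varphi(r):=\binom r2-1_{\{r=n\}}$, $0\le r\le n$, is convex, so $\varphi\circ N$ is supermodular. The integral of $\binom N2$ depends only on the bivariate margins. Therefore $\mu[\x\le\z]\le\nu[\x\le\z]$, and the opposite inequality holds by assumption.
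\end{proof}

\subsection*{Kendall-Countermonotonicity and $K$-Countermonotonicity}

A copula $C$ is \emph{Kendall-countermonotonic} ($\tau$-CM) if, for every $\z\in(0,1)^d$, at least one of the boxes $[\zero,\z]$ and $[\z,\eins]$ is $Q^C$-null. These copulas form a closed subset $\Ct$ of $\CC$. By \cite[Lemma 3.1, Theorem 3.4]{FMS}, $C$ is $\tau$-CM if and only if $\int C\,dQ^C=0$. This means that $C$ minimizes Kendall's tau, which is an increasing affine function of that integral. For $d=2$ we have $\Ct=\{W\}=m(\CC,\preceq)$.

Let $K\subseteq\{1,\dots,d\}$ with $|K|\ge2$. Following \cite{LA,LCA}, $C$ is \emph{$K$-countermonotonic} ($K$-CM) if there are continuous, strictly increasing functions $g_k:\I\to\R$ such that $\sum_{k\in K}g_k(x_k)$ is $Q^C$-almost surely constant.

\section{Strong Kendall-Countermonotonicity}

In this section we introduce the new necessary condition, state the main result, and examine each of its inclusions.

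Let $R$ be the set of pairs $(\x,\y)\in\I^n\times\I^n$ such that $\x\le\y$ and $x_k<y_k$ for at least two indices $k$. A set $A\subseteq\I^n$ is \emph{swap-free} if $(A\times A)\cap R=\emptyset$, that is, if comparable points of $A$ differ in at most one coordinate. A measure in $\PP_n$ is \emph{strongly Kendall-countermonotonic} ($s$-CM) if it is concentrated on a swap-free Borel set. We write $\Cs$ for the set of copulas whose measure is $s$-CM.

A copula $C$ is $\tau$-CM if and only if $P[\U\le\V]=0$ for \emph{independent} random vectors $\U,\V$ with distribution $Q^C$. The strong version has a similar description in which all couplings are admitted.

\begin{proposition}\label{coupling}
For $\mu\in\PP_n$ the following are equivalent:
\begin{enumerate}
\item[\rm(1)] $\mu$ is $s$-CM.
\item[\rm(2)] $\pi[R]=0$ for every probability measure $\pi$ on $\I^n\times\I^n$ whose two margins equal $\mu$.
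\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (1) implies (2). For the converse we use a consequence of Kellerer's duality theorem \cite{Kellerer}, stated in \cite[Proposition 2.1]{BGMS}: a Borel subset of a product $X\times X$ of Polish spaces that is null for all couplings of $\mu$ with itself is contained in $(N_1\times X)\cup(X\times N_2)$ for some $\mu$-null Borel sets $N_1,N_2$. Applied to $R$, this shows that $\I^n\setminus(N_1\cup N_2)$ is swap-free.
\end{proof}

We can now state the main result. The bar denotes closure under uniform convergence.

\begin{theorem}\label{main}
For every $d\ge2$,
\[
m(\CC,\preceq)\ \subseteq\ m(\CC,\sm)\ \subseteq\ \Cs\ \subseteq\ \Ct\ =\ \overline{m(\CC,\preceq)},
\]
and $m(\CC,\preceq)$ is a dense $G_\delta$ subset of $\Ct$. Moreover, all these sets coincide if and only if $d\le3$.
\end{theorem}

\begin{proof}
The first inclusion holds because $\sm$ implies $\preceq$, and the second is Lemma \ref{swap}. If $[\zero,\z]$ and $[\z,\eins]$ both have positive $Q^C$-measure, then every set of full measure contains points $\x<\z<\y$. This proves the third inclusion. Since $\Ct$ is closed, the equality follows from Lemma \ref{dense}.

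The set $\CC$ is compact and the relation $\preceq$ is closed. Hence, for each integer $r\ge1$, the copulas $C$ that admit some $D\preceq C$ with $\|C-D\|_\infty\ge1/r$ form a closed set. The union of these sets is the complement of $m(\CC,\preceq)$, which is therefore a $G_\delta$ set.

The case $d=2$ is known, and Lemma \ref{dim3} gives $\Ct\subseteq m(\CC,\preceq)$ for $d=3$. For $d\ge4$ see Example \ref{strict}.
\end{proof}

For $d=3$, Ahn and Fuchs observed that at least one of the two inclusions
\[
\{C: C\text{ is $K$-CM for some }K\}\ \subseteq\ m(\CC,\preceq)\ \subseteq\ \Ct
\]
is strict \cite[Example 3.12]{AF}. By Theorem \ref{main}, the first is strict and the second is an equality.

The next example, taken from \cite[Example 3.10]{AF}, shows that $\Cs\ne\Ct$ whenever $d\ge4$.

\begin{example}\label{strict}
Consider $d\ge4$ and independent uniform random variables $T,V$. The copula of $(T,1-T,V,\dots,V)$ is $\tau$-CM because of its first two coordinates. By Fubini's theorem, every Borel set of full measure contains two points $(t,1-t,v,\dots,v)$ and $(t,1-t,w,\dots,w)$ with $v<w$. They differ in $d-2\ge2$ coordinates, so the copula is not $s$-CM.
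\end{example}

We turn to the second inclusion of Theorem \ref{main}.

\begin{theorem}\label{converse}
\begin{enumerate}
\item[\rm(1)] If $d=4$, then $m(\CC,\sm)=\Cs$.
\item[\rm(2)] For every $d\ge2$, a copula $C$ is $s$-CM if and only if for every $\varepsilon\in(0,1)$ there is a Borel set $B$ with $Q^C[B]>1-\varepsilon$ such that the conditional distribution $Q^C[\,\cdot\,|B]$ is sm-minimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (1) follows from Theorem \ref{main} and Lemma \ref{dim4}.

To prove (2), let $Q^C$ be concentrated on a swap-free Borel set $A$. For $d=2$ take $B=\I^2$. For $d\ge3$, delete from $A$ the null set of points having a rational coordinate, and choose a compact subset $B$ of the remainder with $Q^C[B]>1-\varepsilon$. Then $Q^C[\,\cdot\,|B]$ is sm-minimal by Lemma \ref{compact}.

Conversely, the stated property and Lemma \ref{swap} provide swap-free Borel sets $A_r$ with $Q^C[A_r]>1-2^{-r}$. The set $\liminf_rA_r$ is swap-free, and it has full measure by the Borel--Cantelli lemma.
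\end{proof}

For the concordance order we have the following converse. It covers every $K$-CM copula of dimension at most five. For $|K|\ge d-1$ the hypothesis of its first part holds trivially, which gives back the result of \cite{LCA}.

\begin{theorem}\label{KCM}
Consider a $K$-CM copula $C$ and a random vector $\U$ with distribution $Q^C$. If the conditional distribution of $(U_k)_{k\notin K}$ given $(U_k)_{k\in K}$ is almost surely minimal, then $C$ is minimal. In particular, if $|K|\ge d-3$, then $C$ is minimal if and only if it is $s$-CM.
\end{theorem}

\begin{proof}
Put $\mu:=Q^C$ and let $\nu\preceq\mu$. Write $g(\x):=(g_k(x_k))_{k\in K}$ and $\x':=(x_k)_{k\notin K}$. The map $g$ sends $\supp\mu$ into a hyperplane $H=\{\y\in\R^K:\sum_ky_k=c\}$. By Lemma \ref{basic}\,(1), it also sends $\supp\nu$ into $H$.

Fix a lower orthant $O$ in the variables $\x'$ and define a finite signed measure on $H$ by
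\[
\sigma_O[B]:=(\mu-\nu)[g(\x)\in B,\ \x'\in O].
\]
Consider the simplex $S:=\{\mathbf s\in\R^K:\sum_ks_k=0,\ \mathbf s\le\eins\}$. For $\y\in H$ and $\varepsilon>0$, the set $\y+\varepsilon S$ consists of the points of $H$ below $\y+\varepsilon\eins$. Hence $\sigma_O[\y+\varepsilon S]$ is the $(\mu-\nu)$-measure of a lower orthant and is nonnegative. For continuous $\varphi\ge0$ with compact support in $H$, Fubini's theorem gives
\[
\int\varphi\,d\sigma_O=\lim_{\varepsilon\to0}\frac1{\operatorname{vol}(\varepsilon S)}\int_H\varphi(\y)\,\sigma_O[\y+\varepsilon S]\,d\y\ \ge\ 0 .
\]
Thus $\sigma_O\ge0$. The same holds for upper orthants $O$, with $-S$ in place of $S$.

If $O$ is the whole cube, then $\sigma_O$ has total mass zero and so vanishes. Since $g$ is injective in the variables $(x_k)_{k\in K}$, the measures $\mu$ and $\nu$ have the same $K$-margin. Disintegrate both with respect to this margin. Applying $\sigma_O\ge0$ to the countably many orthants with rational endpoints, we see that the conditional distributions are almost surely ordered by $\preceq$. By hypothesis they are almost surely equal, and so $\nu=\mu$.

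Finally, let $|K|\ge d-3$ and let $C$ be $s$-CM. Sections of a swap-free set are swap-free. The conditional distributions are therefore almost surely $s$-CM, and they are minimal by Lemma \ref{dim3}. The other implication is part of Theorem \ref{main}.
\end{proof}

For $d\ge4$, neither minimality nor the property $s$-CM can be read off from the support:

\begin{example}
Let $T$ be uniform with binary digits $\xi_1,\xi_2,\dots$ and put $Y:=\sum_r(2\xi_r-1)/r$. The distribution function $F$ of this random harmonic series is continuous, and every tail of the series has support $\R$. Hence $V:=F(Y)$ is uniform, it is a function of $T$, and $(T,V)$ has support $\I^2$. The copula of $(T,1-T,V,\dots,V)$ is $\{1,2\}$-CM and its conditional distributions are point masses, so it is minimal by Theorem \ref{KCM}. It has the same support as the copula of Example \ref{strict}, which is not even $s$-CM.
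\end{example}

The first inclusion of Theorem \ref{main} is strict in large dimensions.

\begin{theorem}\label{large}
There exists $d_0$ such that $m(\CC,\preceq)\ne m(\CC,\sm)$ for all $d\ge d_0$. In particular, for these $d$ there are $s$-CM copulas that are not minimal.
\end{theorem}

\begin{proof}
By Lemma \ref{finite}, for every sufficiently large $d$ there are random vectors $\mathbf X,\mathbf Y$ with values in $\{0,\frac12,1\}^d$ and distinct distributions $\mu,\nu$ such that $\nu\preceq\mu$ and $\supp\mu$ is swap-free. (Append constant coordinates if necessary.) Let $T$ be independent of $\mathbf X,\mathbf Y$ and have the Cantor distribution. Put
\[
\mathbf T:=(T,T,1-T,\dots,1-T),\qquad \mathbf Z:=(4\mathbf X+\mathbf T)/5,\qquad \mathbf Z':=(4\mathbf Y+\mathbf T)/5.
\]
Conditioning on $T$ shows that the distribution of $\mathbf Z'$ is below that of $\mathbf Z$ in the concordance order. The two distributions differ and have the same continuous margins. Hence the copula $C$ of $\mathbf Z$ is not minimal.

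The support of $\mathbf Z$ is compact and has nowhere dense coordinate projections. It is also swap-free. Indeed, if two of its points are comparable, then so are the corresponding values of $\mathbf X$. These agree in at least $d-1$ coordinates, among them one that carries $T$ and one that carries $1-T$. So the two values of $T$ agree, and the two points differ in at most one coordinate. By Lemma \ref{compact}, the distribution of $\mathbf Z$ is sm-minimal.

Now let $D\sm C$. Applying the marginal quantile functions of $\mathbf Z$ to the coordinates preserves $\sm$, so it transforms $Q^D$ into the distribution of $\mathbf Z$. Since the copula of $\mathbf Z$ is unique, $D=C$.
\end{proof}

The following table summarizes the relations obtained.
\[
\begin{array}{l|ccccccc}
d\le3 & m(\CC,\preceq)&=&m(\CC,\sm)&=&\Cs&=&\Ct\\
d=4 & m(\CC,\preceq)&\subseteq&m(\CC,\sm)&=&\Cs&\subsetneq&\Ct\\
d\ge5 & m(\CC,\preceq)&\subseteq&m(\CC,\sm)&\subseteq&\Cs&\subsetneq&\Ct\\
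d\ge d_0 & m(\CC,\preceq)&\subsetneq&m(\CC,\sm)&\subseteq&\Cs&\subsetneq&\Ct
\end{array}
\]
In each row, the last set is the closure of the first. We do not know the least dimension in which the first inclusion is strict, nor whether the second is an equality for $d\ge5$.

\section{Order Preserving Functionals}\label{functionals}

In this section we apply Theorem \ref{main} to minimization problems. A map $\kappa:\CC\to\R$ is \emph{strictly concordance order preserving} if $\kappa(D)<\kappa(C)$ whenever $D\preceq C$ and $D\ne C$. Multivariate Spearman's rho is an example \cite[Example 5.2]{AF}.

\begin{corollary}
\begin{enumerate}
\item[\rm(1)] Every minimizer of a strictly concordance order preserving map, and in particular every minimizer of Spearman's rho, is $s$-CM.
\item[\rm(2)] A continuous map $\CC\to\R$ is minimized by all minimal copulas if and only if it is minimized by all minimizers of Kendall's tau.
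\end{enumerate}
\end{corollary}

\begin{proof}
The minimizers in (1) are minimal, and the set of minimizers in (2) is closed. Both assertions thus follow from Theorem \ref{main}.
\end{proof}

Part (1) sharpens \cite[Corollary 5.5]{AF} for $d\ge4$. In dimension three, every minimal copula arises from such a minimization problem:

\begin{corollary}
Let $d=3$. A copula minimizes Kendall's tau if and only if it minimizes some continuous, affine and strictly concordance order preserving map $\CC\to\R$.
\end{corollary}

\begin{proof}
Sufficiency follows from the preceding corollary. Let $C$ be $\tau$-CM. For all $i<j$ and all rational $p,q\in(0,1)$, the proof of Lemma \ref{dim3} provides a lower orthant $L$ with $L_i=[0,p]$, $L_j=[0,q]$ and $Q^C[L\cup L^*]=0$. Enumerate these orthants as $L^{(1)},L^{(2)},\dots$ and put
\[
\kappa(D):=\sum_r2^{-r}\,Q^D\big[L^{(r)}\cup (L^{(r)})^*\big].
\]
This map is continuous, affine and order preserving, and $\kappa\ge0=\kappa(C)$. If $D\preceq E$ and $\kappa(D)=\kappa(E)$, then \eqref{three} shows that the bivariate margins of $D$ and $E$ agree at all rational points. Hence $D=E$ by Lemma \ref{basic}\,(2).
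\end{proof}

\appendix
\section{Appendix}

Here we prove the lemmas used in Section 3. The first three yield Theorem \ref{main}.

We begin with the necessary condition. Its proof exchanges one coordinate between two ordered points. This is the classical elementary transformation for the supermodular order \cite{Tchen,MeS}, and it also underlies the construction in \cite{AF}, where the two points are drawn independently from two ordered boxes. Here they are drawn from an arbitrary coupling, as in the proof of cyclical monotonicity in \cite{BGMS}.

\begin{lemma}\label{swap}
Every sm-minimal $\mu\in\PP_n$ is $s$-CM.
\end{lemma}

\begin{proof}
Assume that $\mu$ is not $s$-CM. By Proposition \ref{coupling}, there are indices $i\ne j$ and a coupling $\pi$ of $\mu$ with itself such that
\[
R_{ij}:=\{(\x,\y):\x\le\y,\ x_i<y_i,\ x_j<y_j\}
\]
has positive measure. Let $\tilde\x,\tilde\y$ arise from $\x,\y$ by exchanging the $i$-th coordinates, and put
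\[
\nu:=\mu+\frac12\int_{R_{ij}}\big(\delta_{\tilde\x}+\delta_{\tilde\y}-\delta_\x-\delta_\y\big)\,d\pi(\x,\y).
\]
The subtracted measure is at most $\mu$, so $\nu\in\PP_n$. On $R_{ij}$ we have $\tilde\x\wedge\tilde\y=\x$ and $\tilde\x\vee\tilde\y=\y$, so $\nu\sm\mu$. Finally,
\[
\int z_iz_j\,d(\mu-\nu)(\z)=\frac12\int_{R_{ij}}(y_i-x_i)(y_j-x_j)\,d\pi>0 .
\]
Thus $\nu\ne\mu$, and $\mu$ is not sm-minimal.
\end{proof}

\begin{lemma}\label{dim3}
Every trivariate $\tau$-CM copula is minimal. So is every $s$-CM measure in $\PP_n$ with $n\le3$.
\end{lemma}

\begin{proof}
By appending constant coordinates we may assume $n=3$. Let $\mu$ be the measure in question and let $\nu\preceq\mu$. For $p,q\in\I$ we look for a lower orthant $L=[0,p]\times[0,q]\times L_3$ with
\begin{equation}\label{null}
\mu[L]=\mu[L^*]=0 .
\end{equation}

Suppose first that $\mu$ is concentrated on a swap-free set $A$. Let $L_3$ be the union of the intervals $[0,y_3]$ over all $\y\in A$ with $y_1>p$ and $y_2>q$. Then $A\cap L^*=\emptyset$. A point $\x\in A\cap L$ would form a pair in $R$ with one of these $\y$, so $A\cap L=\emptyset$ as well.

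Suppose next that $\mu=Q^C$ with $C\in\Ct$. By continuity it suffices to treat $p,q\in(0,1)$. Put $t:=\max\{s\in\I:C(p,q,s)=0\}$ and $L_3:=[0,t]$. Then $\mu[L]=0$. For $t<s<1$ we have $C(p,q,s)>0$, and hence the box $[(p,q,s),\eins]$ is null. Letting $s\downarrow t$ gives $\mu[L^*]=0$, which is trivial if $t=1$.

By \eqref{null}, the left-hand side of \eqref{three} is at most zero. All terms of \eqref{three} therefore vanish, and in particular $(\mu-\nu)[x_1\le p,\ x_2\le q]=0$. The same argument applies to the other two pairs of coordinates. Thus $\nu=\mu$ by Lemma \ref{basic}\,(2).
\end{proof}

The next lemma uses the well-known approximation of copulas by shuffles; compare \cite{DF}. The point is that the shuffles can be chosen minimal.

\begin{lemma}\label{dense}
Every $C\in\Ct$ is a uniform limit of minimal copulas.
\end{lemma}

\begin{proof}
Let $\U^1,\U^2,\dots$ be independent with distribution $Q^C$. Since $\int C\,dQ^C=0$, these points are almost surely pairwise incomparable. Almost surely they also have no ties in any coordinate, and their empirical distribution functions converge uniformly to $C$. Fix a realization with these properties.

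For $N\ge1$ and $l\le N$, let $\mathbf r^l$ be the vector of the coordinatewise ranks of $\U^l$ among the first $N$ points. These vectors are again pairwise incomparable. Put mass $1/N$ uniformly on each of the segments
\[
S_l:=\big\{\big(\mathbf r^l-\eins+(t,1-t,\dots,1-t)\big)/N:\ t\in\I\big\}.
\]
This defines a copula $C_N$ whose measure has support $S:=\bigcup_lS_l$. Uniform convergence of the empirical margins gives $\max_{l\le N}\|\mathbf r^l/N-\U^l\|_\infty\to0$. Hence $Q^{C_N}\to Q^C$ weakly, and $C_N\to C$ uniformly.

Let $D\preceq C_N$. The set of points $\z\in\supp Q^D$ with no coordinate in $N^{-1}\mathbb Z$ has full $Q^D$-measure. For such a point, Lemma \ref{basic}\,(1) yields $\x\in S_l$ and $\y\in S_{l'}$ with $\x\le\z\le\y$. Then $\mathbf r^l-\eins<N\z<\mathbf r^{l'}$, so $\mathbf r^l\le\mathbf r^{l'}$ and hence $l=l'$. Distinct points of $S_l$ are incomparable, so $\z=\x\in S$. Thus $Q^D$ is concentrated on $S$. Apart from finitely many points, $S$ is the graph of a function of the first coordinate. Since that coordinate is uniform under both copulas, $D=C_N$.
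\end{proof}

The converses for the supermodular order rest on a covering inequality. Let $n\ge3$ and write $\x=(x_1,x_2,\x')$. For $\mu\in\PP_n$ and $p,q\in\I$, define measures on $\I^{n-2}$ by
\[
\alpha[B]:=\mu[x_1\le p,\ x_2\le q,\ \x'\in B],\qquad
\beta[B]:=\mu[x_1>p,\ x_2>q,\ \x'\in B].
\]

\begin{lemma}\label{cover}
Assume that $\I^{n-2}$ is covered by finitely many lower orthants $L^r$ and upper orthants $U^s$. Then every $\nu\sm\mu$ satisfies
\[
0\ \le\ (\mu-\nu)[x_1\le p,\ x_2\le q]\ \le\ \sum_r\alpha[L^r]+\sum_s\beta[U^s].
\]
\end{lemma}

\begin{proof}
Put $b_1:=1_{\{x_1\le p\}}$, $b_2:=1_{\{x_2\le q\}}$ and
\[
f(\x):=\sum_rb_1b_2\,1_{L^r}(\x')+\sum_s(1-b_1)(1-b_2)\,1_{U^s}(\x')-b_1b_2 .
\]
We check supermodularity in each pair of variables. Every term but the last is the indicator of an orthant. In a pair other than $(x_1,x_2)$, the last term depends on at most one of the two variables, so $f$ is supermodular in that pair. For fixed $\x'$, the function $f$ equals $(N-1)b_1b_2$ plus functions of one variable, where $N\ge1$ is the number of covering orthants that contain $\x'$. So $f$ is supermodular in $(x_1,x_2)$ as well.

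Hence $\int f\,d(\mu-\nu)\ge0$. Dropping the $\nu$-measures of the orthants in the two sums gives the upper bound. The lower bound follows from $\nu\preceq\mu$.
\end{proof}

Suppose that $\mu$ is concentrated on a swap-free set $A$, which we may take to be $\sigma$-compact. Let $A^-$ and $A^+$ be the images under $\x\mapsto\x'$ of
\[
A\cap\{x_1\le p,\ x_2\le q\}\qquad\text{and}\qquad A\cap\{x_1>p,\ x_2>q\}.
\]
These sets are $\sigma$-compact, they carry $\alpha$ and $\beta$ respectively, and
\begin{equation}\label{sep}
\text{there are no }\mathbf a\in A^-\text{ and }\mathbf b\in A^+\text{ with }\mathbf a\le\mathbf b.
\end{equation}

\begin{lemma}\label{compact}
Let $n\ge3$ and let $A\subseteq\I^n$ be a compact swap-free set whose $n$ coordinate projections have empty interior. Then every $\mu\in\PP_n$ concentrated on $A$ is sm-minimal.
\end{lemma}

\begin{proof}
Let $\nu\sm\mu$. Choose $p$ and $q$ outside the first and the second projection of $A$, respectively. Then $A^-$ and $A^+$ are compact. By \eqref{sep}, every $\z\in\I^{n-2}$ has either no point of $A^-$ below it or no point of $A^+$ above it. By compactness of $A^\pm$, the point $\z$ lies in a relatively open lower orthant that misses $A^-$ or in a relatively open upper orthant that misses $A^+$. Finitely many of these orthants cover $\I^{n-2}$, and Lemma \ref{cover} gives $(\mu-\nu)[x_1\le p,\ x_2\le q]=0$.

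The admissible pairs $(p,q)$ are dense, so the $(1,2)$-margins of $\mu$ and $\nu$ agree. The same holds for every pair of coordinates, and Lemma \ref{basic}\,(2) yields $\nu=\mu$.
\end{proof}

\begin{lemma}\label{dim4}
For $d=4$, every $s$-CM copula $C$ is sm-minimal.
\end{lemma}

\begin{proof}
Let $\nu\sm\mu:=Q^C$ and fix $p,q$. As before, it suffices to show that
\[
\Delta:=(\mu-\nu)[x_1\le p,\ x_2\le q]
\]
vanishes. The measures $\alpha,\beta$ on $\I^2$ give no mass to horizontal or vertical lines. By \eqref{sep}, the sets $A^-$ and $A^+$ are disjoint, and for each $\z\in\I^2$ at least one of $\alpha[[\zero,\z]]$ and $\beta[[\z,\eins]]$ is zero.

The set $Z:=\{\z\in\I^2:\alpha[[\zero,\z]]=0\}$ is closed and contains the left and bottom edges of the square. With any point it contains all smaller points. For $t\in[-1,1]$, let $\gamma(t)$ be the largest point of $Z$ on the line $z_1-z_2=t$. Then $\beta[[\gamma(t),\eins]]=0$. Indeed, either $\gamma(t)$ lies on the top or right edge, or it is a limit of points outside $Z$.

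By maximality, $\gamma(t)<\gamma(t')$ never holds. Together with $\gamma_1(t)-\gamma_2(t)=t$, this shows that $\gamma_1$ is nondecreasing, $\gamma_2$ is nonincreasing, and both are $1$-Lipschitz. The curve runs from $(0,1)$ to $(1,0)$.

For $N\ge1$ put $\z^r:=\gamma(-1+2r/N)$, $0\le r\le N$, and
\[
B_r:=[\z^{r-1}\wedge\z^r,\ \z^{r-1}\vee\z^r],\qquad 1\le r\le N .
\]
These boxes have sides of length at most $2/N$ and overlap only in null sets. They cover $\I^2$ together with the $\alpha$-null orthants $[\zero,\z^r]$ and the $\beta$-null orthants $[\z^r,\eins]$. The box $B_r$ is contained in the lower orthant $[\zero,\z^{r-1}\vee\z^r]$. The rest of this orthant lies in $[\zero,\z^{r-1}]\cup[\zero,\z^r]$, so the orthant has $\alpha$-measure $\alpha[B_r]$. Likewise, $B_r$ is contained in an upper orthant of $\beta$-measure $\beta[B_r]$. Choosing the cheaper of the two for each $r$, we obtain from Lemma \ref{cover}
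\[
0\le\Delta\le\sum_{r=1}^N\min\{\alpha[B_r],\beta[B_r]\}.
\]
Given $\varepsilon>0$, take compact subsets of $A^-$ and $A^+$ that carry all but $\varepsilon$ of $\alpha$ and of $\beta$, respectively. They are disjoint, so for large $N$ no box meets both. The sum is then at most $2\varepsilon$. Hence $\Delta=0$.
\end{proof}

It remains to construct the discrete example behind Theorem \ref{large}.

\begin{lemma}\label{finite}
For every sufficiently large $k$ there are distinct probability measures $\nu\preceq\mu$ on $\{0,\frac12,1\}^{14k+1}$ such that $\supp\mu$ is swap-free.
\end{lemma}

\begin{proof}
Divide the coordinates into seven blocks. Block $1$ has $2k+1$ coordinates with values in $\{0,\frac12,1\}$. Each of the blocks $2,\dots,7$ has $2k$ coordinates with values in $\{0,1\}$. A point has \emph{type} $\cc=(c_0,\dots,c_7)$ if
\begin{itemize}
\item[--] block $1$ contains exactly $k+c_0$ zeros and exactly $k+1+c_1$ entries $\le\frac12$, and
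\item[--] block $j$ contains exactly $k+c_j$ zeros, for $j=2,\dots,7$.
\end{itemize}
Let $P_\cc$ be the uniform distribution on the points of type $\cc$. For $i=1,\dots,7$ define $\mathbf a^i$ by $a^i_i:=-2$, $a^i_j:=1$ for $j\in\{1,\dots,7\}\setminus\{i\}$, and $a^i_0:=a^i_1$. Let $\TT$ consist of the fourteen types $\pm\mathbf a^i$ and the three types
\[
\mathbf b^1:=(1,0,0,\dots,0),\qquad\mathbf b^2:=(0,-1,0,\dots,0),\qquad\mathbf b^3:=(-1,1,0,\dots,0).
\]
Direct computation gives
\begin{equation}\label{moments}
\sum_{\cc\in\TT}c_j=0\qquad\text{and}\qquad\sum_{\cc\in\TT}c_jc_l\ge2\qquad(0\le j,l\le7).
\end{equation}
Put $\mu:=\frac1{17}\sum_{\cc\in\TT}P_\cc$ and $\nu:=P_\zero$. Since $\zero\notin\TT$, these measures are distinct.

If $\x\le\y$ have types $\cc$ and $\cc'$, then $\cc\ge\cc'$, with equality only for $\x=\y$. The only comparable pair of distinct types in $\TT$ is $\mathbf b^1\ge\mathbf b^2$. Comparable points of these two types differ in exactly one coordinate. Hence $\supp\mu$ is swap-free.

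The reflection $\x\mapsto\eins-\x$ turns type $\cc$ into $(-c_1,-c_0,-c_2,\dots,-c_7)$, so it preserves $\mu$ and $\nu$. It therefore suffices to prove $\mu[O]\ge\nu[O]$ for lower orthants $O$ with $\nu[O]>0$. Such an orthant requires $n_0$ given coordinates of block $1$ to be zero, $n_1$ further ones to be $\le\frac12$, and $n_j$ given coordinates of block $j\ge2$ to be zero. Drawing these coordinates one after another gives
\[
\rho_\cc:=\frac{P_\cc[O]}{P_\zero[O]}=\prod_{j=0}^7\ \prod_{w\in E_j}(1+c_jw),
\]
where the sets of \emph{weights} are
\[
E_1:=\Big\{\frac1{k+1-l}:n_0\le l<n_0+n_1\Big\},\qquad E_j:=\Big\{\frac1{k-l}:0\le l<n_j\Big\}\quad(j\ne1).
\]
All weights are reciprocals of positive integers. We must show that $\sum_{\cc\in\TT}\rho_\cc\ge17$.

Let $\lambda_j$ be the sum of $E_j$ and put $\lambda:=\sum_j\lambda_j$. The total weights of the blocks are $\Lambda_1:=\lambda_0+\lambda_1$ and $\Lambda_j:=\lambda_j$ for $j\ge2$. If $1/r$ is a weight of block $j$, then so are $1/(r+1),\dots,1/k$. Hence
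\begin{equation}\label{harm}
\Lambda_j\ge\log\big((k+1)w\big)\qquad\text{for every weight $w$ of block $j$.}
\end{equation}
We distinguish three cases, using constants $0<\lambda_-<\lambda_+$ that do not depend on $k$.

\smallskip
\emph{Case $\lambda\le\lambda_-$.} Let $e_r$ be the $r$-th elementary symmetric function of all the weights, counted with multiplicity. Then $e_r\le e_2\lambda^{r-2}$ for $r\ge2$. Expanding the products and using \eqref{moments} and $|c_j|\le2$, we get
\[
\sum_{\cc\in\TT}\rho_\cc\ \ge\ 17+e_2\Big(2-17\sum_{r\ge3}2^r\lambda^{r-2}\Big).
\]
This is at least $17$ if $\lambda_-$ is chosen small enough.

\smallskip
\emph{Case $\lambda\ge\lambda_+$,} where $(64/27)^{\lambda_+/7}=17$. We show that a single $\rho_\cc$ is at least $17$. Let $i$ minimize $\Lambda_i$, so that $\Lambda_i\le\lambda/7$. Note that $1+w\ge2^w$ on $[0,1]$ and $1-2w\ge27^{-w}$ on $[0,\frac13]$. If all weights of block $i$ are at most $\frac13$, then
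\[
\rho_{\mathbf a^i}\ge2^{\lambda-\Lambda_i}\,27^{-\Lambda_i}\ge(64/27)^{\lambda/7}\ge17 .
\]
Otherwise block $i$ has a weight $\ge\frac12$, and \eqref{harm} gives $\Lambda_1\ge\Lambda_i\ge\log((k+1)/2)$. Now
\[
\rho_{\mathbf b^1}=\frac{k+1}{k+1-n_0}\ge2^{\lambda_0}.
\]
If $\rho_{\mathbf b^1}<17$, then $\lambda_0<5$ and, for large $k$, $(k-n_0)/k\ge1/18$. Consequently, for large $k$,
\[
\rho_{\mathbf b^3}\ge\frac{k-n_0}{k}\,2^{\lambda_1}\ge\frac{2^{\Lambda_1-5}}{18}\ge17 .
\]

\smallskip
\emph{Case $\lambda_-\le\lambda\le\lambda_+$.} By \eqref{harm}, all weights are at most $e^{\lambda_+}/(k+1)$. Hence
\[
\rho_\cc=\exp\Big(\sum_jc_j\lambda_j\Big)+o(1)
\]
as $k\to\infty$, uniformly in $O$. By \eqref{moments}, the seventeen exponents sum to zero and the sum of their squares is at least $2\lambda^2>0$. So the sum of the seventeen exponentials exceeds $17$. By compactness it is bounded away from $17$ on the set of nonnegative vectors $(\lambda_0,\dots,\lambda_7)$ with $\lambda_-\le\lambda\le\lambda_+$. For large $k$ we obtain $\sum_\cc\rho_\cc\ge17$ in this case too.
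\end{proof}

\end{document}
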